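# Multiscale LMPC: Near-Optimal Transfer across Boundary Conditions from a Near-Linear Trajectory Library for Feedback Linearizable Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning model predictive control (LMPC) plans a few steps ahead and relies on stored trajectories for the rest of the task. We ask how much it must store to be near-optimal for all start states and goal sets at once. Let $\eta$ be the sampling period and $N$ the number of one-step cells in the state space. A sampled safe set needs order $N$ states merely to make one goal feasible from a fixed volume of starts. Reusing prefixes of bounded-duration rollouts needs order $\eta N^2$ states to do this for $N$ disjoint goals. We show that $O(N\log N)$ states suffice for near-optimality when the practice tasks are chosen at all scales.

The result covers feedback linearizable systems with smooth costs and small, bounded, zero-mean input noise; kinematic systems also need a quasiconvex free space. The controller has constant horizon and satisfies the constraints robustly. On tasks of bounded cost, it is within $O(\eta\log(1/\eta))$ of the best causal policy that keeps a fixed input margin and a vanishing state clearance. For noise-free minimum-time control of kinematic systems with ellipsoidal input bounds among smooth obstacles, the same bounds hold against the true optimum, provided that start and goal are away from the obstacles.

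## 1 Introduction

An LMPC controller [2] builds its terminal set and terminal cost from earlier executions. Thananjeyan et al. [1] extended this idea to stochastic nonlinear systems whose start states and goal sets change. Their controller, ABC-LMPC, serves a new goal with the prefixes of earlier trajectories that reach it. They prove feasibility, convergence to the goal, and improvement when a task is repeated. Their results do not bound the suboptimality on a new task or the experience that transfer requires, and they leave asymptotically optimal planning to future work.

There is reason to expect transfer to be expensive. A state space with $N$ cells has about $N^2$ start–goal pairs. A short-horizon planner can hop between unrelated stored states, but each hop may waste a constant fraction of a step, and these losses accumulate.

We show that one library of nearly linear size serves all pairs. It contains solutions of practice tasks of durations $1,2,4,\dots$ times a constant, and the endpoints of longer tasks lie on coarser lattices. A new task is solved by climbing up these scales and back down, so it uses only logarithmically many stored trajectories. The contributions of this work are:

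1. A controller, Multiscale LMPC (MS-LMPC), for feedback linearizable systems with smooth costs and small input noise, under a quasiconvexity condition in the kinematic case. It stores $O(N\log N)$ states, and $O(N)$ for fully actuated mechanical systems with at least two degrees of freedom. On tasks of bounded cost, its expected cost is within $O(\eta\log(1/\eta))$ of every causal policy that obeys tightened constraints (Theorem 1).
2. The same guarantee without tightening for noise-free, minimum-time kinematic problems with ellipsoidal input bounds and smooth obstacles, when the endpoints are away from the obstacles (Theorem 2).
3. Lower bounds for sampled safe sets, for prefix reuse and for roadmaps of independent samples (Theorem 3).

The bounds count stored states. The practice tasks are assumed to be solved offline by a demonstrator or a long-horizon solver.

## 2 Related Work

**Model Predictive Control:** LMPC was introduced in [2]. For a fixed task with linear dynamics, optimality at convergence holds under a constraint qualification [3]. Vallon and Borrelli [4] recombine stored subtasks, and LQR-trees [5] surround stored trajectories with feedback funnels. Our feasibility argument is the standard one of [1, 2]. Our contribution is the choice of what to store and the bounds on size and cost.

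**Reinforcement Learning:** Prefix reuse in [1] follows hindsight experience replay [6]. Graph search over recorded data is used to join experience from different tasks in [7, 8], where it is evaluated empirically.

**Motion Planning:** Sampling-based roadmaps are asymptotically optimal [9]. The error bound of [10] is proportional to dispersion divided by connection radius. With a radius of order $\eta$, it calls for order $N^2$ samples to reach error $\eta$.

The closest geometric result is due to Aldous and Kendall [11]. They construct planar Euclidean networks of linear length whose average excess route length is logarithmic. The Euclidean plane is also approximated by weighted graphs in [12, 13]. Our bounds hold for every pair, in every dimension, and with dynamics and constraints. We borrow square-root spacing from Steiner spanners [14] and butterfly algorithms [15], and Gramian-based perturbations from [16]. Our treatment of obstacles combines the classical squared slack variable with Glaeser's inequality [17].

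**Stochastic Control:** Markov chain approximations [18] rest on the fact that unbiased rounding has only a second-order effect. Chaintron and Daudin [19], and independently Cirant and Goffi (see [19]), proved the vanishing viscosity rate $\varepsilon\log(1/\varepsilon)$ for convex Hamiltonians under uniform convexity or related conditions. Lemma 6 is a discrete-time analogue for chains of integrators. Its proof uses anticipating inputs, in the spirit of information relaxation [20].

## 3 Problem Statement

We consider systems in Brunovský coordinates, sampled with period $\eta$:
$$x_{t+1}=Fx_t+\eta B\big(\varphi(x_t,u_t)+w_t\big),\qquad F=I+\eta A. \tag{3.1}$$
The pair $(A,B)$ consists of $m$ integrator chains of lengths $k_1,\dots,k_m$. Input $i$ drives the coordinate $x_{i,1}$, and $x_{i,j-1}$ drives $x_{i,j}$. The map $\varphi$ may be nonlinear, and $\varphi(x,\cdot)$ is invertible, so we use $v=\varphi(x,u)$ as the input.

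The constraints are $(x_t,v_t)\in Z$, where $Z$ is compact and may be nonconvex. The disturbances are i.i.d. with mean zero and support $W\subseteq\{|w|\le\sigma\}$. As in [1], the model is known. Set
$$n=\sum_i k_i,\quad \nu=\max_i k_i,\quad Q=\sum_i\frac{k_i(k_i+1)}2,\quad N=\eta^{-Q},\quad L=\log\frac1\eta,$$
and
$$\|x\|_r=\max_{i,j}\frac{|x_{i,j}|}{(\eta r)^j}.$$
This norm measures the displacement that bounded inputs can cause in $r$ steps. A *cell* is a unit ball of $\|\cdot\|_\nu$, and has volume of order $1/N$. The system is *kinematic* if $Q=n$, that is, if every chain has length one.

Each step costs $\eta\,\ell(x_t,v_t)$, and a task ends when the state first enters its goal set $G$. If $G$ is robust control invariant and has zero cost, this agrees with the objective of [1].

**Assumption 1. Costs:** $\ell$ is differentiable on $\mathbb R^{n+m}$ with locally Lipschitz gradient, and $\ell\ge1$ on $Z$.

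Fix a margin $\delta\in(0,1]$. Define the tightened constraint sets by
$$\mathcal E=\{(e,c):|e|\le\sqrt{\eta L},\ |c|\le1\},\qquad Z_s=\{z:z+s\mathcal E\subseteq Z\}.$$
A *nominal trajectory in $Z_s$* is a solution of (3.1) with $w=0$ whose state–input pairs lie in $Z_s$. Its cost is the sum of $\eta\ell$ over its steps.

**Definition 1. Tasks:** A task is a pair $(x,G)$ with the following properties. The set $G$ is compact and is a union of $\|\cdot\|_\nu$-balls of radius $\delta$. Admissible inputs and disturbances of size at most $\sigma$ cannot bring $x$ into $G$ in fewer than $2\nu$ steps.

**Definition 2. Benchmark:** $J^*(x,G)$ is the infimum of the expected cost over all causal policies that almost surely keep $(x_t,v_t)\in Z_\delta$ until $G$ is reached.

**Assumption 2. Quasiconvexity (kinematic systems only):** There is a constant $C_0$, independent of $\eta$, such that any two states $x,x'$ in the projection of $Z_{2\delta/3}$ are joined by a nominal trajectory in $Z_{2\delta/3}$ with at most $C_0(1+|x-x'|/\eta)$ steps.

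For example, this holds if $Z=X\times U$, the set $U$ contains the ball of radius $\delta$ about the origin, and $X$ is convex or is connected with smooth boundary.

Throughout, $\eta$ is sufficiently small. Constants $C,c>0$ may depend on the chain lengths, $Z$, $\ell$, $\delta$ and $C_0$. They never depend on $\eta$, the noise law or the task.

## 4 Preliminaries

A *perturbation* is a sequence $p_t=(e_t,c_t)$ added to states and inputs. By Assumption 1, for $z\in Z$ and bounded $p$,
$$\ell(z+p)\le\ell(z)+\nabla\ell(z)\cdot p+C|p|^2. \tag{4.1}$$
We will repeatedly choose perturbations for which the linear term has mean zero. The constants in the next two lemmas depend only on the chain lengths.

### 4.1 Steering

The norms $\|\cdot\|_r$ and $\|\cdot\|_{r'}$ are uniformly equivalent when $r/r'$ is bounded above and below.

**Lemma 1. Steering:** *Let $\nu\le r\le2/\eta$.*

*(a) We have $\|F^tx\|_r\le C\|x\|_r$ for $|t|\le2r$, and $\|\eta Bw\|_r\le|w|/r$.*

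*(b) For $d,d'\in\mathbb R^n$ there is a solution of $e_{t+1}=Fe_t+\eta Bc_t$, linear in $(d,d')$, with $e_0=d$, $e_r=d'$ and*
$$|c_t|+\|e_t\|_r\le C(\|d\|_r+\|d'\|_r).$$

*(c) Every $p=(e,c)$ satisfies $|p|\le C(|c|+\|e\|_r)$. If $|c|+\|e\|_r\le s\min(1,\sqrt{L/r})$, then $p\in Cs\,\mathcal E$.*

We call the solution in (b) the *steering* from $d$ to $d'$.

### 4.2 Splitting the Noise

Let $\xi_0,\dots,\xi_{r-1}$ be martingale differences with $|\xi_t|\le\sigma$. Put $\chi(s)=\min(1,\max(2-s,0))$ and define
$$m_0=0,\qquad m_{t+1}=m_t+\chi_tF^{-(t+1)}\eta B\xi_t,\qquad \chi_t=\chi\!\left(\frac{\|m_t\|_r}{\beta\sigma\sqrt{L/r}}\right). \tag{4.2}$$
If $\sigma=0$, take $\chi_t=1$. We call $\chi_t\xi_t$ the *slow part* of $\xi_t$ and $(1-\chi_t)\xi_t$ the *fast part*. Both are martingale differences. After $t$ steps, the slow parts have displaced the state by $F^tm_t$.

**Lemma 2. Noise Splitting:** *For a suitable constant $\beta$ and $\nu\le r\le2/\eta$,*
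$$\|m_t\|_r\le C\sigma\min(1,\sqrt{L/r})\ \text{ always},\qquad \mathbb E\|m_t\|_r^2\le \frac{C\sigma^2}{r},\qquad P(\chi_t<1)\le\eta.$$
*The last two bounds also hold conditionally on the past before $\xi_0$.*

## 5 Controller Design

We first describe the library, which does not depend on the task or the noise. We then construct the safe set and value function for a goal.

### 5.1 Trajectory Library

Let $r_k=\nu2^k$ for $0\le k\le K$, where $K$ is the largest index with $r_K\le1/\eta$. Let $\theta=1/(4n)$ if $Q\ge n+2$, and $\theta=0$ otherwise. Let $\rho=c_1\delta$, where $c_1$ is small and depends only on the chain lengths. Put
$$a_k=\tfrac12\rho\, r_k^{-1/2-\theta}.$$
The *hubs of level $k$* form the rectangular lattice with spacing $a_k(\eta r_k)^j$ in coordinate $x_{i,j}$.

**Definition 3. Library:** Suppose that $Q>n$. For each $k$, consider every ordered pair of hubs with levels in $\{k-1,k\}$. If a nominal trajectory in $Z_{\delta/3}$ joins them in $r_k$ steps, store a cheapest one. We call it an *edge of level $k$*.

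If $Q=n$, make two changes. First, allow all durations in $[r_k/2,3r_k/2]$, still storing one cheapest trajectory per pair. Second, thin the pairs as follows.

At each level $j$, take two translates of the family of coordinate hyperplanes with spacing $b\eta r_j$. Call them *walls* of types 1 and 2. A hub of level $j$ has type $i$ if it is within $C_2\eta\sqrt{r_j}$ of a level-$j$ wall of type $i$; it may have both types or neither. Keep a pair only if one hub has type 1 and the other has type 2. The translates are chosen to minimize the library size. The constants $b$ and $C_2$ are fixed in the proof of Lemma 7.

### 5.2 Transfer to a Goal Set

A *route* is a sequence of edges, each starting where the previous one ends. Consecutive levels differ by at most one, and the first and last edges have level 0. A route *serves* $G$ if the $\|\cdot\|_\nu$-ball of radius $\rho/2$ about its endpoint lies in $G$. Its *weight* is its cost plus $C_*\sigma^2\eta$ per edge, where $C_*$ comes from Lemma 4. For each level-0 hub, select a route of least weight that starts there and serves $G$, if one exists.

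The *tracker* of a route starts at its first hub plus a deviation $d$ with $\|d\|_\nu\le C_d\sigma$. Here $C_d\sigma$ bounds the effect of at most $2\nu$ steps of noise. It applies the stored inputs plus two corrections.

1. On each edge, it steers the inherited deviation to zero by the end of that edge. The first edge inherits $d$. The noise on an edge of duration $r$ is split by (4.2), and the next edge inherits $F^rm_r$.
2. It steers the displacement caused by each fast part to zero over the next $\nu$ steps, or until the route ends.

This is the *wide* variant. The *narrow* variant sets $\chi_t\equiv0$, so that all noise is fast.

A tracker state $\omega$ consists of a selected route, an initial deviation, the elapsed time and the past disturbances. Let $x(\omega)$ be the physical state, and let $U(\omega)$ be the expected cost of tracking to the end of the route.

**Definition 4. Safe Set and Value Function:** The safe set $\mathcal{SS}_G$ is the union of $G$ and all states $x(\omega)$. Set
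$$V_G(x)=\begin{cases}0&x\in G,\\ \min\{U(\omega):x(\omega)=x\}&x\in\mathcal{SS}_G\setminus G,\\ +\infty&\text{otherwise.}\end{cases}$$

Thus $\mathcal{SS}_G$ is a union of robust reachable sets, as in the analysis of [1]. In the narrow variant it also lies in $G$ together with small balls around stored states, as in the implementation of [1].

### 5.3 Task Driven Optimization

Write $x^+=Fx+\eta B(v+w)$. Let $\mathcal TV=0$ on $G$, and elsewhere let
$$(\mathcal TV)(x)=\min_v\big\{\eta\ell(x,v)+\mathbb EV(x^+):\ (x,v)\in Z,\ \ V(x^+)<\infty\ \ \forall w\in W\big\}. \tag{5.1}$$
Then $\mathcal T^HV_G$ is the value of the horizon-$H$ problem of [1], with terminal set $\mathcal{SS}_G$ and terminal cost $V_G$. MS-LMPC applies the first optimal input and replans. We write $J(x,G)$ for its expected closed-loop cost.

## 6 Properties of MS-LMPC

In Lemmas 3–7 and Theorem 1, Assumptions 1–2 hold and $\sigma\le c_0\delta$, where $c_0>0$ depends only on the chain lengths. All proofs are in Appendix A.

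**Lemma 3. Library Size:** *The library contains at most $CNL$ states, and at most $CN$ if $Q\ge n+2$.*

**Lemma 4. Tracking:** *On a route that serves $G$, the tracker satisfies the constraints and ends in $G$ for all disturbances. The narrow tracker stays within $\|\cdot\|_\nu$-distance $C\sigma$ of the route.*

*Suppose also that $d$ has mean zero and is independent of later noise. For a suitable constant $C_*$, the expected cost of the wide tracker is at most the weight of the route. That of the narrow tracker is at most $1+C\sigma^2$ times the weight.*

**Lemma 5. Recursive Feasibility and Convergence:** *The sequence $\mathcal T^hV_G$ is non-increasing in $h$. If $H\ge1$ and $\mathcal T^HV_G(x)<\infty$, then the controller stays feasible for all disturbances, reaches $G$ almost surely, and has $J(x,G)\le\mathcal T^HV_G(x)$.*

It remains to find a cheap route. We first replace a causal policy by a nominal trajectory, and then move that trajectory onto the hubs.

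**Lemma 6. Removing the Noise:** *Let $(x,G)$ be a task with $J^*<\infty$. There is a nominal trajectory in $Z_{2\delta/3}$ from $x$ to the center $g$ of a $\|\cdot\|_\nu$-ball of radius $\rho$ contained in $G$. Its cost is at most $J^*+C\eta(1+\sigma^2L+J^*)$.*

**Lemma 7. Rounding:** *Given such a trajectory, of cost $J_0$, there is a nominal trajectory in $Z_{\delta/3}$ of fewer than $2\nu$ steps from $x$ to a level-0 hub, followed by a route that serves $G$. The route has at most $C(L+J_0)$ edges. The total cost is at most $J_0+C\eta(S+J_0)$, where $S=1$ if $Q\ge n+2$ and $S=L$ otherwise.*

**Theorem 1. Near-Optimal Transfer:** *Let $H\ge2\nu$. The library has $O(N\log N)$ states. For every task with $J^*<\infty$, wide MS-LMPC satisfies the constraints for all disturbances, reaches the goal almost surely, and has*
$$J\le J^*+C\eta\,(L+J^*).$$
*If $Q\ge n+2$, the library has $O(N)$ states and*
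$$J\le J^*+C\eta\,(1+\sigma^2L+J^*).$$
*The narrow variant has the same guarantees, with $C\sigma^2J^*$ added to the cost bounds.*

The noise bound $\sigma$ need not shrink with $\eta$, and neither the cost nor the constraints need be convex. When tightening does not change the optimal cost of a task, Theorem 1 compares with the true optimum. When constraints are active, tightening can cost more than the additive term. The next result removes the tightening for a standard motion planning problem, using the minimum-time cost of [1].

**Theorem 2. Saturated Inputs and Obstacles:** *Let $X=\{h\ge0\}\subset\mathbb R^n$ be compact and connected, with $h$ smooth and $\nabla h\ne0$ on $\{h=0\}$. Consider the noise-free system*
$$x_{t+1}=x_t+\eta D(x_t)u_t,\qquad |u_t|\le1,\qquad x_t\in X,$$
*where $D$ is smooth and invertible and each step costs $\eta$. There are a constant horizon $H$ and a library of $O(N\log N)$ states with the following property. Let $G$ be a compact union of balls of radius $\delta\eta$, and let $x$ and $G$ lie in $X$ at distance at least $\delta$ from $\partial X$. Then the controller reaches $G$ in time at most $T^*+C\eta L$, where $T^*$ is the true minimum time.*

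The optimal trajectory may saturate the input throughout and slide along obstacles. The controller takes only $O(\log(1/\eta))$ more steps.

**Theorem 3. Lower Bounds:** *Fix $H$ and $\alpha$, and let a library have $M$ states. Suppose that each safe set lies in the union of its goal and the $\|\cdot\|_\nu$-balls of radius $\alpha$ about stored states. Call a goal $s$-feasible if the MPC problem is feasible on a set of starts of volume $s$ from which that goal cannot be reached within $H$ steps.*

*(a) If some goal is $s$-feasible, then $M\ge csN$.*

*(b) Suppose that each stored trajectory has at most $T_{\max}/\eta$ states, and that the safe set of a goal uses only trajectories that enter it. If $P$ disjoint goals are $s$-feasible, then $M\ge cs\,\eta PN/T_{\max}$.*

*(c) Let $n\ge2$, let $X$ be a Euclidean ball, and fix distinct $x,y\in X$. Draw $M$ independent uniform points of $X$. Suppose that, with probability at least $1/2$, some polygon from $x$ to $y$ through these points has edges of length at most $H\eta$ and total length at most $|x-y|+\varepsilon$. Then $M\ge c\,\eta^{-n}\varepsilon^{-(n-1)/2}$.*

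*Here $c$ may also depend on $H$ and $\alpha$, and in (c) on $X$, $x$ and $y$.*

Part (a) applies to the narrow variant and to both theorems in the noise-free case. For these, the library size is optimal up to a logarithm, and up to a constant when $Q\ge n+2$. It does not apply to the wide tubes.

Part (b) applies to the sampled prefix rule of [1], which therefore needs order $N^{2-1/Q}$ states for order $N$ goals. By part (c), a roadmap of independent samples with connection radius $H\eta$ needs order $N(\eta L)^{-(n-1)/2}$ states to match Theorem 2.

## 7 Practical Implementation

For a new goal, the routes come from one run of Dijkstra's algorithm on pairs consisting of a hub and an edge level. No further demonstration is needed. When $\sigma=0$, the safe set outside $G$ is finite and $V_G$ is a table of route costs. With noise, Definition 4 specifies it through the stored edges and the model. As in the analysis of [1], we assume that (5.1) is solved exactly.

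The types of dynamics used in [1] give the following sizes.

| Dynamics | $n$ | $Q$ | Stored states |
|---|---|---|---|
| Planar point mass | 4 | 6 | $O(N)$ |
| Pendulum | 2 | 3 | $O(N\log N)$ |
| Velocity-controlled 7-link arm | 7 | 7 | $O(N\log N)$ |

We report no experiments, and we have not optimized the constants.

## 8 Discussion and Future Work

For the systems treated here, choosing the boundary conditions of the practice tasks reduces the memory needed for transfer from nearly quadratic to nearly linear in $N$. The quantity $N$ is still exponential in the dimension, which Theorem 3(a) shows is unavoidable for sampled safe sets.

Three questions remain open. The first is whether tightening can be removed for systems with inertia or noise. The second is whether the bounds extend beyond feedback linearizable systems. The third is whether the short-horizon controller can produce the library itself with nearly linear effort.

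## References

1. B. Thananjeyan, A. Balakrishna, U. Rosolia, J. E. Gonzalez, A. Ames, K. Goldberg. ABC-LMPC: Safe sample-based learning MPC for stochastic nonlinear dynamical systems with adjustable boundary conditions. arXiv:2003.01410.
2. U. Rosolia, F. Borrelli. Learning model predictive control for iterative tasks. *IEEE Trans. Automatic Control*, 2018.
3. U. Rosolia, Y. Lian, E. Maddalena, G. Ferrari-Trecate, C. Jones. On the optimality and convergence properties of the iterative learning model predictive controller. arXiv:2010.15153.
4. C. Vallon, F. Borrelli. Task decomposition for iterative learning model predictive control. *ACC*, 2020.
5. R. Tedrake, I. Manchester, M. Tobenkin, J. Roberts. LQR-trees. *Int. J. Robotics Research*, 2010.
6. M. Andrychowicz et al. Hindsight experience replay. *NeurIPS*, 2017.
7. B. Eysenbach, R. Salakhutdinov, S. Levine. Search on the replay buffer. *NeurIPS*, 2019.
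8. K. Freitag, A. Combrink, N. Figueroa. Zero-shot generalization from motion demonstrations to new tasks. arXiv:2603.15445.
9. S. Karaman, E. Frazzoli. Sampling-based algorithms for optimal motion planning. *Int. J. Robotics Research*, 2011.
10. L. Janson, B. Ichter, M. Pavone. Deterministic sampling-based motion planning. arXiv:1505.00023.
11. D. Aldous, W. Kendall. Short-length routes in low-cost networks via Poisson line patterns. arXiv:math/0701140.
12. D. Burago, S. Ivanov. Uniform approximation of metrics by graphs. *Proc. AMS*, 2015.
13. Z. Cai, K. Chen, S. Du, A. Filtser, S. Pettie, D. Skora. The squishy grid problem. arXiv:2507.23105.
14. H. Le, S. Solomon. Truly optimal Euclidean spanners. *FOCS*, 2019.
15. E. Candès, L. Demanet, L. Ying. A fast butterfly algorithm for the computation of Fourier integral operators. *Multiscale Model. Simul.*, 2009.
16. E. Schmerling, L. Janson, M. Pavone. Optimal sampling-based motion planning under differential constraints: the drift case with linear affine dynamics. *CDC*, 2015.
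17. G. Glaeser. Racine carrée d'une fonction différentiable. *Ann. Inst. Fourier*, 1963.
18. H. Kushner, P. Dupuis. *Numerical Methods for Stochastic Control Problems in Continuous Time*. Springer, 2001.
19. L.-P. Chaintron, S. Daudin. Optimal rate of convergence in the vanishing viscosity for uniformly convex Hamilton–Jacobi equations. arXiv:2506.13255.
20. D. Brown, J. Smith, P. Sun. Information relaxations and duality in stochastic dynamic programs. *Operations Research*, 2010.
21. R. Alexander, S. Alexander. Geodesics in Riemannian manifolds-with-boundary. *Indiana Univ. Math. J.*, 1981.

## A Appendix

The constants in all margin estimates below depend only on the chain lengths. We choose $c_1$ small, and then choose $c_0$ small relative to $c_1$.

### A.1 Proofs of the Preliminary Lemmas

**Proof of Lemma 1.** In the coordinates $x_{i,j}/(\eta r)^j$, the norm $\|\cdot\|_r$ is the maximum norm. The dynamics become $e^+=F_re+Bc/r$, where $F_r=I+A/r$. Both $F_r$ and its inverse have norm at most $1+C/r$, which proves (a).

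The Gramian
$$\mathcal W_r=\frac1r\sum_{s=0}^{r-1}F_r^sBB^\top(F_r^s)^\top$$
is positive definite for $r\ge\nu$. As $r\to\infty$, it converges to the positive definite Gramian of $(A,B)$ on $[0,1]$. Its inverse is therefore bounded uniformly in $r$. In the scaled coordinates, the inputs
$$c_t=B^\top(F_r^{r-1-t})^\top\mathcal W_r^{-1}(d'-F_r^rd)$$
prove (b).

Since $\eta r\le2$, we have $|e|\le C\eta r\|e\|_r$. Together with $\eta r\sqrt{L/r}\le\sqrt{2\eta L}$, this proves (c). ∎

**Proof of Lemma 2.** By Lemma 1(a), the increments of $m_t$ have norm at most $C\sigma/r$, so $\|m_t\|_r\le C\sigma$. The process stops moving once its norm reaches $2\beta\sigma\sqrt{L/r}$. These two facts give the first bound. Orthogonality of martingale increments gives the second.

Azuma's inequality, applied to each scaled coordinate, gives
$$P\big(\|m_t\|_r>\beta\sigma\sqrt{L/r}\big)\le2n\,e^{-c\beta^2L}.$$
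For large $\beta$ this is at most $\eta$. The same arguments apply conditionally. ∎

### A.2 Proofs of Controller Properties

**Proof of Lemma 3.** Write $r=r_k$. The first hub $y$ of a level-$k$ edge lies in a bounded set, so there are at most $Ca_k^{-n}(\eta r)^{-Q}$ choices for it. Inputs are bounded, so the last hub $y'$ satisfies $\|y'-F^ry\|_r\le C$. In the kinematic case $F=I$, and this holds for every allowed duration. There are thus at most $Ca_k^{-n}$ choices for $y'$. Before thinning, level $k$ has at most
$$CN\,r^{\,n+2n\theta-Q}$$
edges, each with at most $Cr$ states.

If $Q\ge n+2$, level $k$ has at most $CNr_k^{-1/2}$ states, and the sum over $k$ is at most $CN$. If $Q=n+1$, each of the $K+1\le CL$ levels has at most $CN$ states.

If $Q=n$, translate all wall families independently and uniformly. A hub of level $k-1$ or $k$ has a given type with probability at most $C/\sqrt r$. The two types use independent translates, so a pair is kept with probability at most $C/r$. The expected number of states is therefore at most $CN$ per level, and some choice of translates gives at most $CNL$ in total. ∎

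**Proof of Lemma 4.** Let $p_t$ be the difference between the tracked and stored state–input pairs. On an edge of duration $r$, it is the sum of three contributions:

- the steering of the inherited deviation;
- the slow displacement $(F^tm_t,0)$;
- at most $\nu$ steerings of fast parts.

Consecutive durations have ratio at most 6, and the first duration is $\nu$. By Lemmas 1 and 2, the first two contributions satisfy $|c|+\|e\|_r\le C\sigma\min(1,\sqrt{L/r})$. Each fast steering satisfies $|c|+\|e\|_\nu\le C\sigma$. Lemma 1(c) gives $p_t\in C\sigma\mathcal E\subseteq(\delta/3)\mathcal E$, so the constraints hold.

The last edge has duration $\nu$. The final deviation therefore has $\|\cdot\|_\nu$-norm at most $C\sigma\le\rho/2$, and the tracker ends in $G$. In the narrow variant, only the initial steering and the fast steerings occur, so $\|e_t\|_\nu\le C\sigma$ throughout.

Each contribution is a deterministic linear function of $d$ and of martingale differences. Hence $\mathbb Ep_t=0$. In the wide variant, Lemma 2 gives
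$$\mathbb E|p_t|^2\le C\sigma^2(1/r+\eta)\le C\sigma^2/r.$$
By (4.1), each edge adds at most $C_*\sigma^2\eta$ to the expected cost, for a constant $C_*$. In the narrow variant each step adds at most $C\sigma^2\eta$, while its stored cost is at least $\eta$. ∎

**Proof of Lemma 5.** The tracker states form a finite union of compact sets, on which $x(\omega)$ and $U(\omega)$ are continuous. So $V_G$ is nonnegative, lower semicontinuous, and bounded on its compact domain. By compactness of $Z$ and Fatou's lemma, $\mathcal T$ preserves these properties. The minima in (5.1) are therefore attained, and measurable minimizers exist.

Let $x\in\mathcal{SS}_G\setminus G$, and choose $\omega$ attaining $V_G(x)$. By Lemma 4, its route has not ended and its next input is admissible. Every successor is the physical state of an extension of $\omega$. Using this input in (5.1) shows that $\mathcal TV_G(x)\le U(\omega)=V_G(x)$. Since $\mathcal T$ is monotone, $\mathcal T^{h+1}V_G\le\mathcal T^hV_G$ for all $h$.

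Put $\Phi=\mathcal T^HV_G$. Every closed-loop successor lies in the domain of $\mathcal T^{H-1}V_G$, and hence in that of $\Phi$. Outside $G$,
$$\Phi(x_t)\ge\eta\ell(x_t,v_t)+\mathbb E[\Phi(x_{t+1})\mid x_t].$$
Summing gives $J\le\Phi(x)$. Each step costs at least $\eta$, so the hitting time has finite mean. ∎

**Proof of Lemma 6.** Take a benchmark policy of cost $J'\le J^*+\eta$, with hitting time $\tau$. Then $\eta\,\mathbb E\tau\le J'$. Let $\mathcal F_t$ be generated by $w_0,\dots,w_{t-1}$ and any randomization of the policy. Put $\xi_t=w_t\mathbf 1\{t<\tau\}$.

Divide time into blocks of lengths $r_0,r_1,\dots,r_K,r_K,\dots$, and let block $k$ start at time $t_k$. In block 0, declare all noise fast. In each later block, split $\xi$ by (4.2). Write $m^k_s$ for the resulting martingale and $\bar m^k$ for its final value.

We reproduce the slow noise of each block by inputs in the *preceding* block. Let $p_t=(e_t,c_t)$ be the sum of the following perturbations.

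- At each time, add the current fast part to the input.
- For each $k\ge1$, use the steering from $0$ to $\bar m^k$ on block $k-1$. Continue it on block $k$ with zero input and state $F^s(\bar m^k-m^k_s)$ at time $t_k+s$. It vanishes afterwards.

By (4.2),
$$e_0=0,\qquad e_{t+1}=Fe_t+\eta B(c_t-\xi_t).$$
Thus $(x_t+e_t,v_t+c_t)_{t<\tau}$ is a nominal trajectory from $x$. Lemmas 1 and 2 give $p_t\in C\sigma\mathcal E$.

The perturbation $p_t$ is a deterministic linear function of the slow and fast parts of $\xi_s$ for $s\ge t$ only. This has two consequences:
$$e_\tau=0,\qquad \mathbb E[p_t\mid\mathcal F_t]=0.$$
The first says that the nominal trajectory ends at $x_\tau\in G$. The second makes the linear term of (4.1) vanish in expectation, because $\mathbf 1\{t<\tau\}\nabla\ell(x_t,v_t)$ is $\mathcal F_t$-measurable. We may sum over $t$ because the terms are bounded and $\mathbb E\tau<\infty$.

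The noise of block $k$ contributes nothing unless $\tau>t_k$. If the block has length $r$, the conditional form of Lemma 2 bounds its contribution to $\mathbb E\sum_t|p_t|^2$ by
$$Cr\sigma^2(1/r+\eta)\,P(\tau>t_k)\le C\sigma^2P(\tau>t_k).$$
Here we used that at most two blocks contribute at any time. Since $r_K>1/(2\eta)$,
$$\sum_kP(\tau>t_k)\le K+2+\mathbb E\tau/r_K\le C(L+J').$$
The nominal trajectory therefore has expected cost at most $J'+C\sigma^2\eta(L+J')$. Fix an outcome for which $\tau<\infty$, the benchmark constraints hold, and the cost is no larger than this.

By Definition 1, $\tau\ge2\nu$ and $x_\tau$ lies in a ball of radius $\rho$ contained in $G$. Let $g$ be its center. On the last $\nu$ steps, add the steering from $0$ to $g-x_\tau$. This perturbation lies in $C\rho\mathcal E$ and changes the cost by at most $C\eta$. The total perturbation lies in $(\delta/3)\mathcal E$, so the trajectory is in $Z_{2\delta/3}$. ∎

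**Proof of Lemma 7.** Let $z_0,\dots,z_T$ be the trajectory. Then $2\nu\le T\le J_0/\eta$.

*Partition.* Write $T=T_0+\nu T'$ with $\nu\le T_0<2\nu$ and $T'\ge1$. Let $K'\le K$ be the largest index with $3\cdot2^{K'}-2\le T'$, and expand
$$T'-2(2^{K'}-1)=q\,2^{K'}+\sum_{k<K'}b_k2^k,\qquad q\ge1,\quad b_k\in\{0,1\}.$$
After an initial segment of $T_0$ steps, divide time into blocks, where a block of level $k$ has length $r_k$. First use levels $0,\dots,K'-1$, with level $k$ taken $1+b_k$ times. Then use $q$ blocks of level $K'$, and then levels $K'-1,\dots,0$ once each.

If $K'<K$, maximality gives $q\le3$. Otherwise $q\le T/r_K\le2J_0$. So there are at most $C(L+J_0)$ blocks. Call their endpoints *knots*, and give each knot the smallest level of a block adjacent to it. The first and last knots have level 0.

*Rounding when $Q>n$.* At each knot, round the state at random to a corner of its lattice box at that level, so that the displacement has mean zero. Leave $z_0$ fixed. Join consecutive displacements by steering.

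By linearity, the resulting perturbation has $\mathbb Ep_t=0$. On a block of level $k$ it satisfies $|c_t|+\|e_t\|_{r_k}\le Ca_k$. The initial segment obeys the same bound with $k=0$. By Lemma 1(c), $p_t\in C\rho\mathcal E\subseteq(\delta/3)\mathcal E$. By (4.1), the expected cost increases by at most
$$C\eta\Big(1+\sum_{\text{blocks}}r_ka_k^2\Big)\le C\eta\Big(1+\sum_{\text{blocks}}r_k^{-2\theta}\Big)\le C\eta(S+J_0).$$

Fix an outcome with no larger increase. Each perturbed block is a nominal trajectory in $Z_{\delta/3}$ between hubs of the required levels. The library therefore has an edge with the same endpoints and no greater cost. These edges form a route. Its endpoint is within $a_0\le\rho/2$ of $g$, so it serves $G$.

*Rounding when $Q=n$.* Before partitioning, replace the trajectory by a cheapest one from $x$ to $g$ in $Z_{2\delta/3}$. One exists by compactness, since the cost bounds the duration. Each of its subtrajectories is also cheapest. Assumption 2 then gives a constant $C_1\ge1$ such that
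$$t'-t\le C_1\big(1+|z_{t'}-z_t|/\eta\big)\qquad(t<t'<T). \tag{A.1}$$
Set $b=1/(4C_1\sqrt n)$, and assign types 1 and 2 to the knots alternately.

Consider a knot of level $j$ at time $t$. If $r_j<4C_1$, every point is within $\eta$ of a wall of each type, and we leave the knot in place. Otherwise, (A.1) gives $|z_{t+r_j/2}-z_t|\ge\eta r_j/(4C_1)$. Some coordinate then changes by at least $b\eta r_j$, so the trajectory crosses a wall of the assigned type. Move the knot to a time in $[t,t+r_j/2]$ at which the state is within $C\eta$ of that wall.

Blocks of level $k$ now have lengths in $[r_k/2,3r_k/2]$. Round as before. For large $C_2$, each rounded knot has its assigned type, so consecutive pairs survive the thinning. The estimates above are unchanged up to constants. ∎

**Proof of Theorem 1.** Lemma 3 gives the library size. Lemmas 6 and 7 give an initial segment of $T_0<2\nu$ steps to a hub $y$, and a route from $y$ that serves $G$. The cost of the segment plus the weight of the route is at most
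$$J^*+C\eta(S+\sigma^2L+J^*). \tag{A.2}$$
The route selected at $y$ has no greater weight.

Apply the inputs of the initial segment in open loop. The deviation has mean zero and $\|\cdot\|_\nu$-norm at most $C_d\sigma$. Hence the constraints hold, and by (4.1) the expected extra cost is at most $C\sigma^2\eta$. The segment ends at an admissible initial state of the tracker at $y$.

By Lemma 4, $\mathcal T^{T_0}V_G(x)$ is bounded by (A.2), with a larger constant. In the narrow variant this bound is multiplied by $1+C\sigma^2$. Since $H\ge T_0$, Lemma 5 gives all the claims. ∎

### A.3 Proof of Theorem 2

Give $\mathbb R^n$ the Riemannian norm $|v|_x=|D(x)^{-1}v|$, and let $d_X$ be the length distance within $X$. Since $X$ is compact, connected and smooth, $d_X(x,x')\le C|x-x'|$.

*Time and length.* Sample a shortest path in $X$ at length intervals $\eta/(1+C\eta)$. Each chord is then an admissible step. So any $x,x'\in X$ are joined in time at most
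$$(1+C\eta)\,d_X(x,x')+\eta. \tag{A.3}$$
In particular, $T^*\le C$.

Conversely, the chord of an admissible step has length at most $\eta(1+C\eta)$ and stays within $C\eta$ of $X$. On that neighborhood, the Riemannian nearest-point retraction onto $X$ increases lengths by a factor at most $1+C\eta$. Hence $d_X(x,g)\le T^*+C\eta$ for the center $g$ of some ball of radius $\delta\eta$ in $G$.

Let $T=\lceil d_X(x,g)/\eta\rceil$. If $T<2$, the MPC problem reaches $G$ within a constant horizon, and the claim follows. Otherwise, let $\gamma:[0,\eta T]\to X$ be a shortest path from $x$ to $g$ with constant speed, which lies in $[1/2,1]$.

*Lifting the path.* Shortest paths in a smooth Riemannian manifold with smooth boundary are $C^1$ [21]. So $f=h\circ\gamma\ge0$ is $C^1$, and $f'=0$ wherever $f=0$. Where $f>0$, the path is an ordinary geodesic and $|f''|\le C$. It follows that $f'$ is Lipschitz, and therefore
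$$0\le f(t+s)\le f(t)+sf'(t)+Cs^2.$$
If $t$ is at least $c\delta$ from both endpoints, take $s=\pm c'\sqrt{f(t)}$ to obtain $|f'(t)|\le C\sqrt{f(t)}$. Closer to the endpoints, $f$ is bounded below by a positive constant, and the same bound holds. Thus $\sqrt f$ is Lipschitz.

The set $\Sigma=\{(x,s):h(x)=s^2\}$ is a compact smooth hypersurface in $\mathbb R^{n+1}$ without boundary. The curve $\Gamma=(\gamma,\sqrt f)$ lies on $\Sigma$ and is Lipschitz. Because $\gamma$ is a shortest path, the samples $\Gamma(\eta t)$ satisfy (A.1).

On a tubular neighborhood of $\Sigma$, let $\Pi$ be the nearest-point projection onto $\Sigma$ followed by deletion of the last coordinate. This map is smooth, takes values in $X$, and satisfies $\Pi\circ\Gamma=\gamma$. So *every* small perturbation of $\Gamma$ projects to a collision-free path. The function
$$\tilde\ell(\zeta,\omega)=\tfrac12\big(1+|d\Pi(\zeta)\,\omega|^2_{\Pi(\zeta)}\big)$$
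is smooth. Its integral along any curve bounds the length of the projected curve, and its integral along $\Gamma$ is at most $\eta T$.

*Library.* Take $r_k=2^k$ and a small constant $\lambda$. The hubs of level $k$ are the points of $\lambda\eta\sqrt{r_k}\,\mathbb Z^{n+1}$ within $C\eta\sqrt{r_k}$ of $\Sigma$. Consider pairs of hubs with levels in $\{k-1,k\}$ at distance at most $C\eta r_k$, and thin them with walls in $\mathbb R^{n+1}$ as in Definition 3. For each remaining pair, store a minimum-time trajectory between their images under $\Pi$. By (A.3), it has at most $Cr_k$ steps.

Since $\Sigma$ has dimension $n$, there are at most $C(\eta\sqrt{r_k})^{-n}r_k^{n/2}=CN$ pairs before thinning. The argument of Lemma 3 gives at most $CNL$ stored states.

*Rounding.* Partition time, move the knots to walls and round them without bias, as in Lemma 7. Interpolate the displacements linearly. On a block of level $k$, the perturbation of $\Gamma$ has size at most $C\lambda\eta\sqrt{r_k}$, and its derivative has size at most $C/\sqrt{r_k}$. Both have mean zero. By Taylor's theorem, the expected integral of $\tilde\ell$ increases by at most $C\eta$ per block, and there are at most $CL$ blocks.

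Some outcome therefore projects to a path in $X$ of length at most $T^*+C\eta L$. This path passes through the images of hubs whose consecutive pairs are stored. It ends within $C\lambda\eta\le\delta\eta$ of $g$, and hence in $G$. By (A.3), the stored edges take total time at most $T^*+C\eta L$, and their first state can be reached from $x$ in a bounded number of steps.

Take $H$ at least this large. Let $V_G$ be the least time to reach $G$ along concatenated stored edges, and $+\infty$ where no such concatenation exists. Then $\mathcal TV_G\le V_G$, and the proof of Lemma 5 gives the result. ∎

### A.4 Proof of Theorem 3

(a) Let $x$ be one of the feasible starts, and fix any disturbance sequence in $W$. After $H$ steps, the planned state lies within $\alpha$ of a stored state $y$. Inputs and disturbances are bounded, so $\|F^Hx-y\|_\nu\le C$. Since $\det F=1$, the set of such $x$ has volume at most $C/N$ for each $y$. Hence $s\le CM/N$.

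(b) By (a), the trajectories that enter any one of the $P$ goals contain at least $csN$ states. A trajectory enters at most $T_{\max}/\eta$ disjoint goals. Summing over the goals gives $csPN\le MT_{\max}/\eta$.

(c) Let $e=(y-x)/|y-x|$ and $\psi(z)=|z|-e\cdot z\ge0$. The excess length of a polygon is the sum of $\psi$ over its edge vectors. We may assume that its sample vertices are distinct, and there are at least $j_0=|x-y|/(H\eta)-1$ of them.

In polar coordinates, for every $\kappa>0$,
$$\int_{|z|\le H}\exp(-\kappa\psi(z))\,dz\le C\kappa^{-(n-1)/2}.$$
Put $\mu=M\eta^n$. Give each path from $x$ through $j$ distinct samples, with edges of length at most $H\eta$, the weight $\exp(-\kappa\sum\psi/\eta)$. Integrating one vertex at a time bounds the expected total weight by $(C\mu\kappa^{-(n-1)/2})^j$. Choose $\kappa=C'\mu^{2/(n-1)}$ so that this is at most $\exp(-j)$.

By Markov's inequality, a polygon with excess at most $\varepsilon$ exists with probability at most $2\exp(\kappa\varepsilon/\eta-j_0)$. If this probability is at least $1/2$ and $\eta$ is small, then $\kappa\varepsilon\ge c$. Hence $\mu\ge c\,\varepsilon^{-(n-1)/2}$. ∎
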